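# Simultaneous non-asymptotic confidence intervals for importance sampling quantiles over a family of known input laws

Claude

*Autonomous unpublished manuscript*

**Résumé.** À partir d'un seul échantillon entrée-sortie, on cherche les quantiles qu'aurait la sortie si la loi connue de l'entrée était remplacée par un élément d'une famille de lois connues qu'elle domine. Nous construisons des intervalles valides pour toute taille d'échantillon $N$, simultanément pour tout ensemble de cibles et de niveaux, sans hypothèse de moment. Leur largeur est mesurée par leur masse sous la loi cible. Pour des rapports de vraisemblance de carré intégrable et une confiance d'au moins $1/2$, une largeur d'ordre $N^{-1/2}$ peut être garantie pour toutes les cibles et tous les niveaux si et seulement si ces rapports ont une largeur gaussienne finie. S'ils forment une classe prégaussienne et si la sortie est sans atome, la largeur maximale de nos intervalles atteint, en probabilité, la meilleure constante asymptotique possible.

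**Mots-clés.** Échantillonnage préférentiel, quantiles, intervalles simultanés, chaînage, analyse de robustesse.

**Abstract.** From one input-output sample, we seek the quantiles that the output would have if the known input law were replaced by a member of a family of known laws that it dominates. We construct intervals that are valid for every sample size $N$, simultaneously over any set of targets and levels, with no moment assumption. Their width is measured by their mass under the target. For square-integrable likelihood ratios and confidence at least $1/2$, a width of order $N^{-1/2}$ can be guaranteed for all targets and levels if and only if the ratios have finite Gaussian width. If they form a pregaussian class and the output has no atoms, the maximal width of our intervals attains, in probability, the best possible asymptotic constant.

**Keywords.** Importance sampling, quantiles, simultaneous intervals, chaining, robustness analysis.

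## 1 Introduction

A safety study often rests on a quantile of the output $Y$ of a costly simulator. Robustness analysis asks how this quantile moves when the law of some inputs is perturbed [7]. The simulator cannot be rerun for each perturbation, so a single sample is reweighted by importance sampling (IS). Since the analyst inspects many perturbed laws and levels, the confidence statements should hold for all of them at once.

Let $X$ take values in a standard Borel space and have a known law $\nu_0$. Let $\nu_\theta$, $\theta\in\Theta$, be known laws with densities $L_\theta=d\nu_\theta/d\nu_0$, and put $\mathcal L=\{L_\theta:\theta\in\Theta\}$. The conditional distribution function (cdf) $K_t(x)=\mathbb P(Y\le t\mid X=x)$ is unknown and arbitrary. The law of $Y$ is $\mu_0$, with cdf $F_0$. The target $\mu_\theta$ has cdf and quantiles
$$F_\theta(t)=\mathbb E[L_\theta(X)\mathbf 1_{Y\le t}],\qquad q_\alpha(\theta)=\inf\{t:F_\theta(t)\ge\alpha\}.$$

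Fix $\delta\in(0,1)$ and a nonempty set $\mathcal A\subset\Theta\times(0,1)$. A procedure, possibly randomized, maps an iid sample $(X_i,Y_i)_{i\le N}$ to closed intervals $I_{\theta,\alpha}$. Its coverage event and its width are
$$\mathsf C=\{q_\alpha(\theta)\in I_{\theta,\alpha}\ \text{for all }(\theta,\alpha)\in\mathcal A\},\qquad \omega=\sup_{(\theta,\alpha)\in\mathcal A}\mu_\theta(\operatorname{int}I_{\theta,\alpha}).$$
It is *valid* if $\mathbb P(\mathsf C)\ge1-\delta$ for every $K$. Such events and suprema are assumed measurable, as they are when $\Theta$ and $\mathcal A$ are countable. The letter $C$ denotes universal constants.

Ketema et al. [10] consider one target $\mu$ with ratio $L=d\mu/d\mu_0$, which corresponds to $X=L(Y)$. Their theorem enlarges by $a_N$ pointwise cdf intervals of error probability $\varepsilon_N$, and obtains quantile intervals of level $1-\lfloor1/a_N-1\rfloor\varepsilon_N$. They apply it to an inequality of Chatterjee and Diaconis [6], which is computed from the law of $L(Y)$. With $\mathcal D$ the Kullback–Leibler divergence and $N=e^{\mathcal D+s}$, the error probability in [6] is
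$$\varepsilon_N=2\Big(e^{-s/4}+2\sqrt{\mu(\log L>\mathcal D+s/2)}\Big)^{1/2}\ge 2N^{-1/8}.\tag{1}$$
Reaching the level $1-\delta$ requires $a_N>\varepsilon_N/(\delta+2\varepsilon_N)$, so the enlargement is at least of order $N^{-1/8}$. The authors mention parametric families, with a separate guarantee for each $\theta$. They also ask what uniformity in $\alpha$ costs.

We obtain intervals that are valid simultaneously in $\alpha$ and $\theta$, for an arbitrary family. For square-integrable ratios, we identify the families that allow the rate $N^{-1/2}$. For pregaussian families and atomless outputs, we find and attain the smallest asymptotic width for each set $\mathcal A$. This also gives the cost of uniformity.

Section 2 reviews earlier bands and proves two concentration lemmas. Section 3 defines the estimator. Section 4 contains the intervals, the main theorem and its proof. Section 5 lists the limitations.

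## 2 Concentration inequalities for weighted empirical cdfs

For an iid sample of size $n$ with cdf $H$, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [12] reads
$$\mathbb P\big(\|\widehat H-H\|_\infty>x\big)\le2e^{-2nx^2}.\tag{2}$$

Several weighted analogues exist for one target. Chandak et al. [5] combine pointwise intervals, Huang et al. [8] treat bounded weights, and [9, 18] give time-uniform bands for unbounded weights. The closest work is that of Pournaderi [13]. It gives asymptotically exact bootstrap bands under a second moment and an efficiency bound for a known ratio. It also gives a separate finite-sample band, for bounded weights and with an unspecified constant.

For several targets, Wan et al. [17] prove uniform bounds involving a dimension times $\log N$. Bourigault and Bourigault [3] determine sample sizes up to constants for certain finite families with bounded weights. These works do not require the law of $X$. To our knowledge, none gives a band that is both valid at every $N$ and of asymptotically minimal width.

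Let $W$ be the centered Gaussian process on $L^2(\nu_0)$ with covariance $\int ff'\,d\nu_0$. The Gaussian width and the radius of $S\subset L^2(\nu_0)$ are
$$\gamma(S)=\sup_{S'\subset S\text{ finite}}\mathbb E\max_{f\in S'}|W(f)|,\qquad\sigma(S)=\sup_{f\in S}\|f\|_2\le\sqrt{\pi/2}\,\gamma(S).$$
The set $S$ is *pregaussian* if it is totally bounded and $\gamma(\{f-f':f,f'\in S,\ \|f-f'\|_2\le x\})\to0$ as $x\to0$. By Dudley's entropy bound, $\mathcal L$ is pregaussian when $\Theta\subset\mathbb R^d$ is bounded and $\theta\mapsto L_\theta$ is Hölder continuous into $L^2(\nu_0)$.

Below, $\zeta_i$ are independent random signs. The symmetrization, Lévy and Gaussian comparison inequalities that we use can be found in [11]. The first lemma is classical in substance.

**Lemma 1.** *Let the pairs $(X_i,Y_i)$ be independent, not necessarily with the same law. Let $a=(a_i)_{i\le N}$ range over a family of vectors of bounded functions, and put*
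$$U_a(t)=\sum_i\big(a_i(X_i)\mathbf 1_{Y_i\le t}-\mathbb E[a_i(X_i)\mathbf 1_{Y_i\le t}]\big).$$
*Then, for $p\ge1$,*
$$\mathbb E\sup_{a,t}|U_a(t)|^p\le2^{p+1}\,\mathbb E\sup_a\Big|\sum_i\zeta_ia_i(X_i)\Big|^p.\tag{3}$$
*Suppose moreover that $Y_i\in[0,1]$, that the $a_i$ are constants with $|a_i|\le a_*$, and that $\sum_ia_i^2\,\mathbb P(Y_i\in I)\le b|I|$ for all intervals $I$. Then, for $x>0$,*
$$\mathbb E\sup_{|t-t'|\le x}|U_a(t)-U_a(t')|^4\le Cb(bx+a_*^2).\tag{4}$$

*Proof.* Symmetrization costs a factor $2^p$. Condition on the data and sort them by $Y_i$. As $t$ varies, the symmetrized process runs through partial sums of independent symmetric vectors indexed by $a$. By Lévy's inequality, the tail of their maximal norm is at most twice that of the full sum. This proves (3).

For (4), cut $[0,1]$ into consecutive intervals of length $x$, the last possibly shorter. For such an interval $I$, put $b_I=\sum_ia_i^2\,\mathbb P(Y_i\in I)$. Let $O_I$ be the largest absolute increment of $U_a$ from the left end of $I$ to a point of $I$. Applying (3) with $p=4$ to the functions $a_i\mathbf 1_I(Y_i)$ gives
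$$\mathbb EO_I^4\le96\,\mathbb E\Big(\sum_ia_i^2\mathbf 1_I(Y_i)\Big)^2\le96(b_I^2+a_*^2b_I).$$
Each increment in (4) is at most $3\max_IO_I$. Summing over $I$ concludes. ∎

The second lemma truncates every link of a chain at its own height. The idea comes from Talagrand's decomposition theorems [15]. Bartl and Mendelson [1] similarly estimate means at the Gaussian-width rate by treating each link robustly.

**Lemma 2.** *Let $\gamma(S)<\infty$, $p\ge1$ and $N\ge1$. There is a map $f\mapsto\widetilde f$ from $S$ to a finite set of bounded functions such that, for iid $X_i\sim\nu_0$,*
$$\sup_{f\in S}\|f-\widetilde f\|_1+\Big\|\sup_{f\in S}\Big|\frac1N\sum_i\zeta_i\widetilde f(X_i)\Big|\Big\|_{L^p}\le C\,\frac{\gamma(S)+\sigma(S)\sqrt p}{\sqrt N}.$$

*Proof.* The majorizing measure theorem [15] provides sets $S_k\subset S$ with $|S_k|\le2^{2^k}$ and
$$\sup_{f\in S}\sum_{k\ge0}2^{k/2}\operatorname{dist}(f,S_k)\le C\gamma(S).$$
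Let $f_k$ be a point of $S_k$ nearest to $f$. Let $k_0\ge0$ be minimal with $2^{k_0}\ge p$, and take $k_1\ge k_0$ with $2^{k_1}\ge N$. Put $d_{k_0}=f_{k_0}$, and $d_k=f_k-f_{k-1}$ for $k_0<k\le k_1$. With $\Lambda=C(\gamma(S)+\sigma(S)\sqrt p)$, we have
$$\sum_k2^{k/2}\|d_k\|_2\le\Lambda,\qquad\|f-f_{k_1}\|_2\le\Lambda/\sqrt N.$$

Define
$$\widetilde d_k=d_k\mathbf 1\big\{|d_k|\le2^{-k/2}\sqrt N\|d_k\|_2\big\},\qquad\widetilde f=\sum_k\widetilde d_k.$$
Then $\|d_k-\widetilde d_k\|_1\le2^{k/2}\|d_k\|_2/\sqrt N$, so $\|f-\widetilde f\|_1\le2\Lambda/\sqrt N$.

For $u\ge5$, Bernstein's inequality gives
$$\Big|\frac1N\sum_i\zeta_i\widetilde d_k(X_i)\Big|\le\Big(\sqrt{2u}+\frac u3\Big)\frac{2^{k/2}\|d_k\|_2}{\sqrt N}\le u\,\frac{2^{k/2}\|d_k\|_2}{\sqrt N}$$
outside an event of probability at most $2e^{-u2^k}$. There are at most $2^{2^{k+1}}$ possible links $d_k$. Hence the random supremum in the lemma exceeds $u\Lambda/\sqrt N$ with probability at most
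$$\sum_{k\ge k_0}2\cdot2^{2^{k+1}}e^{-u2^k}\le4e^{-pu/2}.$$
Integrating this tail bounds its $L^p$ norm by $C\Lambda/\sqrt N$. ∎

## 3 Importance sampling estimation for a family of targets

The usual estimator of $F_\theta(t)$ is $\sum_iL_\theta(X_i)\mathbf 1_{Y_i\le t}/\sum_iL_\theta(X_i)$. Suppose that $L_\theta$ is cube-integrable and that $F_\theta'(q)>0$ at $q=q_\alpha(\theta)$. The associated quantile estimator is then asymptotically normal [7], with variance
$$\mathbb E\big[L_\theta(X)^2(\mathbf 1_{Y\le q}-\alpha)^2\big]\big/F_\theta'(q)^2.\tag{5}$$

This estimator need not be uniformly consistent over a pregaussian family. Let $X=(\xi_k)_{k\ge3}$ have independent Bernoulli coordinates with means $(\log k)^{-2}$, and let $L_k=1+\xi_k-\mathbb E\xi_k$. The family is pregaussian because $\|L_k-1\|_2\le1/\log k$. Take $Y$ uniform on $[0,1]$ and independent of $X$. By Borel–Cantelli, infinitely many $k$ satisfy $\xi_k(X_i)=\mathbf 1_{Y_i\le1/2}$ for all $i\le N$. For large $N$ and large such $k$, the estimate of $F_k(1/2)=1/2$ is close to $2/3$.

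We therefore combine Lemma 2 with stratification, which is a familiar way to reduce variance (see [4] for quantiles and [19] for IS). A *tuning* consists of three choices, made before seeing the data:

- a number $\eta\in(0,\delta/2)$;
- a partition $B_1,\dots,B_J$ of the input space, up to a null set, with $m_j=\nu_0(B_j)>0$;
- bounded functions $\widetilde R_\theta$, meant to approximate $R_\theta=L_\theta-\Pi L_\theta$, where $\Pi$ is conditional expectation given the partition under $\nu_0$.

Put $\pi_{\theta j}=\nu_\theta(B_j)$ and $H_j(t)=\mathbb P(Y\le t\mid X\in B_j)$. Then
$$F_\theta(t)=\sum_j\pi_{\theta j}H_j(t)+\mathbb E[R_\theta(X)\mathbf 1_{Y\le t}].$$
Let $n_j$ be the number of inputs in $B_j$, and $\widehat H_j$ the empirical cdf of their outputs. Our estimator is
$$\widehat F_\theta(t)=\sum_j\pi_{\theta j}\widehat H_j(t)+\frac1N\sum_i\widetilde R_\theta(X_i)\mathbf 1_{Y_i\le t}.$$
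The error of its second term will be controlled by
$$\tau=\sup_\theta\|R_\theta-\widetilde R_\theta\|_1+6\,\Big\|\sup_\theta\Big|\frac1N\sum_i\zeta_i\widetilde R_\theta(X_i)\Big|\Big\|_{L^p},\qquad p=\log(2/\eta).$$
This number does not involve $K$, so it is known.

## 4 Non-asymptotic confidence intervals for the family of quantiles

If some $n_j$ is zero, we return $\mathbb R$ for every interval. Otherwise, put
$$h_j=\sqrt{\frac{\log(2J/\eta)}{2n_j}},\qquad\kappa=\tau+\max_jh_j.$$
Independently for each $j$, draw $n_j$ fresh uniform variables on $[0,1]$. Let $\beta_j(u)$ be their empirical cdf at $u$, minus $u$. Define
$$Z=\sup\Big|\sum_j\pi_{\theta j}\beta_j(u_j)\Big|.$$
The supremum runs over all $(\theta,\alpha)\in\mathcal A$, $t\in\mathbb R$ and $u\in[0,1]^J$ such that
$$|\widehat F_\theta(t)-\alpha|\le\kappa\quad\text{and}\quad|u_j-\widehat H_j(t)|\le h_j\ \text{ for all }j,\tag{6}$$
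with $\sup\emptyset=0$. The law of $Z$ given the data is known. Let $r$ be $\tau$ plus its $(1-\delta+2\eta)$-quantile, and set
$$I_{\theta,\alpha}=\text{the closed convex hull of }\{t:|\widehat F_\theta(t)-\alpha|\le r\}.\tag{7}$$

The construction uses the outputs only through their ranks. Tied outputs are put in random order and treated as distinct. As in [10], the endpoints of a nonempty interval are sample values or $\pm\infty$. Maximizing over a preliminary confidence set, as in (6), is an idea of Berger and Boos [2]. Romano and Wolf [14] used the same idea to combine validity and efficiency for a bounded mean.

When $\mathcal L\subset L^2(\nu_0)$, let $G$ be the centered Gaussian process with
$$\operatorname{Cov}\big(G(\theta,t),G(\theta',t')\big)=\int L_\theta L_{\theta'}\,(K_{t\wedge t'}-K_tK_{t'})\,d\nu_0.$$
Let $c_*\in[0,\infty]$ be the supremum, over finite $\mathcal A'\subset\mathcal A$, of the $(1-\delta)$-quantile of $\max_{\mathcal A'}|G(\theta,q_\alpha(\theta))|$.

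**Theorem.** *In the model of Section 1, the following statements hold.*

*(i) The intervals (7) are valid for every $N$, every family and every tuning.*

*(ii) Let $\mathcal L'=\{L'_\theta:\theta\in\Theta\}\subset L^2(\nu_0)$ have finite Gaussian width. For every $N$ there is a tuning such that, for every $K$, with probability at least $1-\delta$, the event $\mathsf C$ holds and*
$$\omega\le C\Big(\sup_\theta\|L_\theta-L'_\theta\|_1+\frac{\gamma(\mathcal L')+\sigma(\mathcal L')\sqrt{\log(2/\delta)}}{\sqrt N}\Big).$$

*(iii) If $\mathcal L$ is pregaussian, there is a sequence of tunings, not depending on $K$, such that whenever $\mu_0$ has no atoms, $c_*$ is finite and*
$$\sqrt N\,\omega\le2c_*+o_{\mathbb P}(1).$$

*(iv) Suppose that $\mathcal L\subset L^2(\nu_0)$ and that $\mu_0$ has no atoms. Every sequence of valid procedures satisfies*
$$\limsup_{N\to\infty}\mathbb P\big(\sqrt N\,\omega\le2c\big)<1\qquad\text{for all }c<c_*.$$

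**Corollary.** *Let $\mathcal L\subset L^2(\nu_0)$, $\mathcal A=\Theta\times(0,1)$ and $\delta\le1/2$. Let $\omega_N^*$ be the infimum of the $x$ for which some procedure has $\mathbb P(\mathsf C,\ \omega\le x)\ge1-\delta$ for every $K$. With $\Gamma=\gamma(\mathcal L)+\sigma(\mathcal L)\sqrt{\log(2/\delta)}$,*
$$\Gamma/C\le\liminf_{N\to\infty}\sqrt N\,\omega_N^*\le\sup_N\sqrt N\,\omega_N^*\le C\,\Gamma.$$
*In particular, $\omega_N^*=O(N^{-1/2})$ if and only if $\gamma(\mathcal L)<\infty$.*

To compare with [10], take one target and $L'=L\mathbf 1\{\log L\le\mathcal D+s/2\}$. Part (ii) gives
$$\omega\le C\Big(\mu(\log L>\mathcal D+s/2)+e^{-s/4}\sqrt{\log(2/\delta)}\Big)\le C\varepsilon_N^2\sqrt{\log(2/\delta)},$$
with $\varepsilon_N$ as in (1). The enlargement in [10] is at least of order $\min(1,\varepsilon_N/\delta)$. If $L$ is square-integrable, the choice $L'=L$ gives the rate $N^{-1/2}$.

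For one target and one level, put $q=q_\alpha$ and $z=\Phi^{-1}(1-\delta/2)$, where $\Phi$ is the standard normal cdf. Then $c_*^2=z^2\int L^2K_q(1-K_q)\,d\nu_0$. The numerator of (5) exceeds this integral by $\int L^2(K_q-\alpha)^2d\nu_0$. Under the assumptions of (iii), our interval is thus asymptotically no wider than the normal interval based on (5). It is strictly narrower unless $K_q=\alpha$ almost everywhere on $\{L>0\}$.

Parts (iii) and (iv) show that the asymptotic cost of enlarging $\mathcal A$ is exactly the increase in $c_*$. For example, take $L\equiv1$, $X$ constant and $\delta=0.05$. Then $c_*\approx0.427$ for the level $0.95$ alone, and $c_*\approx1.358$ for all levels.

**Reduction for (i)–(iii).** Let $Y'=F_0(Y-)+U\mu_0(\{Y\})$, with $U$ an independent uniform variable. Then $Y'$ is uniform on $[0,1]$ and $Y=F_0^{-1}(Y')$ almost surely. Ranking the $Y_i'$ breaks the ties at random. The map $F_0^{-1}$ sends the target quantiles and the finite endpoints for $Y'$ to those for $Y$. It preserves coverage and does not increase the target mass of an open interval. It also leaves $c_*$ unchanged when $\mu_0$ has no atoms.

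We may therefore assume that $Y$ is uniform. Then all $H_j$ and $F_\theta$ are continuous, and $F_\theta(q_\alpha(\theta))=\alpha$.

**Proof of (i).** Coverage can fail only when all entries of $n=(n_j)$ are positive. We define three events.

Let $E_1$ be the event that $\|\widehat H_j-H_j\|_\infty\le h_j$ for all $j$. By (2), it fails with probability at most $\eta$ given $n$.

Let $E_2$ be the event that
$$\sup_{\theta,t}\Big|\frac1N\sum_i\widetilde R_\theta(X_i)\mathbf 1_{Y_i\le t}-\mathbb E[R_\theta(X)\mathbf 1_{Y\le t}]\Big|\le\tau.$$
By (3) and Markov's inequality, it fails with probability at most $2^{p+1}6^{-p}\le2e^{-p}=\eta$.

Given $n$, the processes $(\widehat H_j-H_j)_j$ have the joint law of $(\beta_j\circ H_j)_j$. Hence
$$D=\sup_{\mathcal A}\Big|\sum_j\pi_{\theta j}(\widehat H_j-H_j)(q_\alpha(\theta))\Big|\quad\text{and}\quad D'=\sup_{\mathcal A}\Big|\sum_j\pi_{\theta j}\beta_j\big(H_j(q_\alpha(\theta))\big)\Big|$$
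have the same conditional law. Let $r_0(n)$ be its $(1-\delta+2\eta)$-quantile. The event $E_3=\{D\le r_0(n)\}$ fails with conditional probability at most $\delta-2\eta$.

On $E_1\cap E_2$, we have
$$\sup_{\theta,t}|\widehat F_\theta(t)-F_\theta(t)|\le\kappa.\tag{8}$$
So $t=q_\alpha(\theta)$ and $u_j=H_j(t)$ satisfy (6) for each $(\theta,\alpha)\in\mathcal A$. It follows that $Z\ge D'$ for every realization of the $\beta_j$, and therefore $r\ge\tau+r_0(n)$.

On $E_1\cap E_2\cap E_3$, we get $|\widehat F_\theta(q_\alpha(\theta))-\alpha|\le D+\tau\le r$ throughout $\mathcal A$, so $\mathsf C$ holds. The three failure probabilities add up to at most $\delta$. ∎

**Proof of (ii).** Take $J=1$ and $\eta=\delta/3$. Apply Lemma 2 to $\mathcal L'$ and set $\widetilde R_\theta=\widetilde{L'_\theta}-1$. Write $b=\sup_\theta\|L_\theta-L'_\theta\|_1$. If $b\ge1/2$, the claim follows from (i) and $\omega\le1$. Otherwise $\sigma(\mathcal L')\ge1/2$.

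Since $Z\le\|\beta_1\|_\infty$ and $\delta-2\eta=\eta$, inequality (2) gives $r\le\kappa$. By (8), each $t$ in the set (7) satisfies $|F_\theta(t)-\alpha|\le r+\kappa$. So, on $E_1\cap E_2\cap E_3$, the event $\mathsf C$ holds and $\omega\le4(\tau+h_1)$.

Lemma 2 and Khintchine's bound $\|N^{-1}\sum_i\zeta_i\|_{L^p}\le\sqrt{p/N}$ give
$$\tau+h_1\le b+C\,\frac{\gamma(\mathcal L')+(\sigma(\mathcal L')+1)\sqrt p}{\sqrt N}.$$
As $p=\log(6/\delta)$ and $1\le2\sigma(\mathcal L')$, the claim follows. ∎

**Proof of (iii).**

*Step 1: the tunings.* Choose nested finite partitions, indexed by $N$, that generate the Borel sets up to null sets. By repeating each partition long enough, we can ensure that $m_j\ge N^{-1/8}$ for all cells. Then $J\le N^{1/8}$. Let $\Pi_N$ be the associated conditional expectations, and put $\gamma_N=\gamma((\mathrm{Id}-\Pi_N)\mathcal L)$.

We claim that $\gamma_N\to0$. For any $x>0$, the pregaussian property gives $\mathcal L\subset S_0+S_1$ with $S_0$ finite and $\gamma(S_1)\le x$. An orthogonal projection does not increase $\gamma$, so
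$$\gamma_N\le\gamma((\mathrm{Id}-\Pi_N)S_0)+x.$$
The first term tends to zero by martingale convergence, which proves the claim.

Take $\eta=\min\{\delta/3,\max(\gamma_N,1/N)\}$, and obtain the $\widetilde R_\theta$ by applying Lemma 2 to $\{R_\theta\}$. Then $\eta\to0$, $\eta\ge1/N$ eventually, and
$$\sqrt N\,\tau\le C\gamma_N\sqrt{\log(2/\eta)}\to0.$$

By Chebyshev's inequality, the counts satisfy
$$\max_j|n_j/(Nm_j)-1|\le N^{-1/4}\tag{9}$$
with probability at least $1-N^{-1/4}$. In Steps 2 and 3 we fix an arbitrary sequence of count vectors satisfying (9). The conclusions are therefore uniform over such counts. For them, $\max_jh_j=O(N^{-7/16}\sqrt{\log N})$ and $\kappa\to0$.

*Step 2: the Gaussian limit.* For $f\in L^2(\nu_0)$, put
$$V_N(f,t)=\sqrt N\sum_j\Big(\int_{B_j}f\,d\nu_0\Big)\beta_j(H_j(t)).$$
This is a process of the type in Lemma 1. It has $n_j$ variables $Y_i$ with cdf $H_j$, each with weight $a_i(f)=\sqrt Nn_j^{-1}\int_{B_j}f\,d\nu_0$. For $N\ge16$ we have $n_j\ge Nm_j/2$. Since $\sum_jm_jH_j$ is the uniform cdf,
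$$\sum_ia_i(f)^2\le2\|f\|_2^2,\qquad|a_i(f)|\le\frac{2\|f\|_\infty}{\sqrt N},\qquad\sum_ia_i(f)^2\,\mathbb P(Y_i\in I)\le2\|f\|_\infty^2|I|.\tag{10}$$

Apply (3) with $p=1$, and replace the signs by Gaussian variables at the cost of a constant. The weights are linear in $f$, so the first bound in (10) and the Sudakov–Fernique inequality give
$$\mathbb E\sup_{f\in S,\,t}|V_N(f,t)|\le C\gamma(S)\qquad\text{for all }S\subset L^2(\nu_0).\tag{11}$$

For bounded $f$, the sequence $V_N(f,\cdot)$ is asymptotically tight by (4) and (10). For fixed $k$, the process $V_N(\Pi_kL_\theta,t)$ combines finitely many such processes, with coefficients bounded uniformly in $\theta$. By (11), its expected uniform distance to $V_N(L_\theta,t)$ is at most $C\gamma_k$. Hence $v_N(\theta,t):=V_N(L_\theta,t)$ is asymptotically tight in $\ell^\infty(\Theta\times\mathbb R)$.

For bounded $f$ and $f'$, the covariance of $V_N(f,t)$ and $V_N(f',t')$ is
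$$\sum_j\frac{Nm_j}{n_j}\int_{B_j}\Pi_Nf\;\Pi_Nf'\,\big(\Pi_NK_{t\wedge t'}-\Pi_NK_t\;\Pi_NK_{t'}\big)\,d\nu_0.$$
By (9) and martingale convergence, it tends to $\int ff'(K_{t\wedge t'}-K_tK_{t'})\,d\nu_0$. The weights tend to zero uniformly, so Lindeberg's theorem gives finite-dimensional convergence. Inequality (11) extends this to square-integrable functions. Thus $v_N$ converges weakly to a tight version of $G$ [16, Theorem 18.14].

The paths of $G$ are bounded and uniformly continuous for its standard deviation semimetric, under which the index set is totally bounded [16, Lemma 18.15]. So $c_*$ is finite, and it is the $(1-\delta)$-quantile of $G_*=\sup_{\mathcal A}|G(\theta,q_\alpha(\theta))|$.

Define the modulus
$$\Delta(v,x)=\sup\big\{|v(\theta,t)-v(\theta,t')|:\ |F_\theta(t)-F_\theta(t')|\le x\big\}.$$
For the pairs in this supremum and any $M>0$, the variance of $G(\theta,t)-G(\theta,t')$ is at most
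$$Mx+\sup_\theta\int_{L_\theta>M}L_\theta^2\,d\nu_0.$$
The last term vanishes as $M\to\infty$, because $\mathcal L$ is totally bounded in $L^2$. Hence $\Delta(G,x)\to0$ almost surely as $x\to0$. Since $\Delta(\cdot,x)$ is Lipschitz for the uniform norm,
$$\Delta(v_N,x_N)\to0\ \text{ in probability whenever }x_N\to0.\tag{12}$$

*Step 3: the radius.* Let $O=\max_j\sup_{|u-u'|\le2h_j}|\beta_j(u)-\beta_j(u')|$. Inequality (4) with $a_*=b=1/n_j$ gives
$$N^2\,\mathbb EO^4\le C\sum_j\frac{N^2}{n_j^2}\Big(h_j+\frac1{n_j}\Big)\le CN^{3/8-7/16}\sqrt{\log N}\to0.$$
On $E_1\cap E_2$, the constraints (6) imply $|F_\theta(t)-\alpha|\le2\kappa$ and $|u_j-H_j(t)|\le2h_j$. Since $\sum_j\pi_{\theta j}=1$,
$$\sqrt N\,Z\le\sup_{\mathcal A}|v_N(\theta,q_\alpha(\theta))|+\Delta(v_N,2\kappa)+\sqrt N\,O.$$
The law of the right side depends on the data only through $n$, and it converges to the law of $G_*$.

The support of a tight centered Gaussian law is a linear space, so the support of $G_*$ is $\{0\}$ or $[0,\infty)$. In both cases $\mathbb P(G_*<x)>1-\delta$ for every $x>c_*$. As $\eta\to0$ and $\sqrt N\tau\to0$, it follows that $\sqrt N\,r\le c_*+o(1)$ on $E_1\cap E_2$.

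*Step 4: the width.* Given $n$, the process $\widehat v_N(\theta,t)=\sqrt N\sum_j\pi_{\theta j}(\widehat H_j-H_j)(t)$ has the law of $v_N$. Work on $E_1\cap E_2$, and take two points $t,t'$ at which $|\widehat F_\theta-\alpha|\le r$. By (8), $|F_\theta(t)-F_\theta(t')|\le2(r+\kappa)$. Also, $\widehat F_\theta-F_\theta$ differs from $\widehat v_N(\theta,\cdot)/\sqrt N$ by at most $\tau$. Therefore
$$\sqrt N\,|F_\theta(t)-F_\theta(t')|\le2\sqrt N(r+\tau)+\Delta\big(\widehat v_N,2(r+\kappa)\big).$$
By continuity of $F_\theta$, the right side also bounds $\sqrt N\,\omega$. The events $E_1$, $E_2$ and (9) have probability tending to one. Step 3 and (12) complete the proof. ∎

**Proof of (iv).** Let $P$ be the law of $(X,Y)$. In this proof, $F_\theta$ and the masses defining $\omega$ are always those of $P$. Let $\mathcal G$ be the linear space of bounded functions $g(X,Y)$ with $\mathbb E[g\mid X]=0$. For small $\lambda$, the law $P_{\lambda g}=(1+\lambda g)P$ has input law $\nu_0$, so it belongs to the model. Write $\mathbb P_g$ for sampling from $P_{g/\sqrt N}$.

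We first show that $c\ge c_*$ as soon as, along some subsequence,
$$\liminf\mathbb P_g\big(\mathsf C,\ \sqrt N\omega\le2c\big)\ge1-\delta\qquad\text{for every }g\in\mathcal G.\tag{13}$$
Here $\mathsf C$ refers to the quantiles under $P_{g/\sqrt N}$.

Fix a finite $\mathcal A'\subset\mathcal A$. For $(\theta,\alpha)\in\mathcal A'$, let $q$ and $q^\lambda$ be the target quantiles under $P$ and $P_{\lambda g}$. Put $\psi_{\theta,\alpha}(P_{\lambda g})=F_\theta(q^\lambda)$. The target cdfs are continuous, so
$$\alpha=F_\theta(q^\lambda)+\lambda\,\mathbb E\big[g\,L_\theta(X)\mathbf 1_{Y\le q^\lambda}\big].$$
In particular,
$$\mathbb E\big[L_\theta(X)|\mathbf 1_{Y\le q^\lambda}-\mathbf 1_{Y\le q}|\big]=|F_\theta(q^\lambda)-\alpha|\le|\lambda|\|g\|_\infty.$$
Using $\mathbb E[g\mid X]=0$, we obtain
$$\psi_{\theta,\alpha}(P_{\lambda g})=\alpha+\lambda\,\mathbb E[g\varphi_{\theta,\alpha}]+O(\lambda^2),\qquad\varphi_{\theta,\alpha}=-L_\theta(X)\big(\mathbf 1_{Y\le q}-K_q(X)\big).$$
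Each $\varphi_{\theta,\alpha}$ lies in the $L^2(P)$-closure of $\mathcal G$. So $\varphi$ is the efficient influence function of the vector $\psi$, and its covariance is that of $(G(\theta,q_\alpha(\theta)))_{\mathcal A'}$.

We apply the local asymptotic minimax theorem [16, Theorem 25.21] with the subconvex loss $\mathbf 1\{|x|_\infty>c\}$. It states that, for any estimators $T_N$,
$$\sup_{\mathcal G'\subset\mathcal G\text{ finite}}\liminf_N\max_{g\in\mathcal G'}\mathbb P_g\Big(\sqrt N\big|T_N-\psi(P_{g/\sqrt N})\big|_\infty>c\Big)\ge\mathbb P\Big(\max_{\mathcal A'}|G(\theta,q_\alpha(\theta))|>c\Big).$$
Randomized estimators are covered by attaching an independent uniform variable to each observation, which leaves $\varphi$ unchanged.

Let each coordinate of $T_N$ be the average of the values of $F_\theta$ at the endpoints of $I_{\theta,\alpha}$, or zero if that interval is empty. This is an estimator because $P$ is fixed. On the event in (13), its error is at most $c/\sqrt N$. The left side above is thus at most $\delta$. Since $\mathcal A'$ is arbitrary, $c\ge c_*$.

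Now suppose that the procedures are valid and that $\mathbb P(\sqrt N\omega\le2c)\to1$ along a subsequence. For any event $A$, the Cauchy–Schwarz inequality gives
$$\mathbb P_g(A)^2\le(1+\mathbb Eg^2/N)^N\,\mathbb P(A)\le e^{\mathbb Eg^2}\,\mathbb P(A).$$
Hence $\mathbb P_g(\sqrt N\omega>2c)\to0$ along that subsequence. Validity then gives (13), so $c\ge c_*$. ∎

**Proof of the corollary.** The upper bound is trivial if $\Gamma=\infty$, and otherwise it is (ii) with $\mathcal L'=\mathcal L$.

For the lower bound, let $P$ make $Y$ uniform and independent of $X$. Suppose that $\liminf_N\sqrt N\omega_N^*<2c$. Target masses under $P_{g/\sqrt N}$ and under $P$ differ by a factor between $1-\|g\|_\infty/\sqrt N$ and $1+\|g\|_\infty/\sqrt N$. So (13) holds for some sequence of procedures, and $c\ge c_*$. Thus $\liminf_N\sqrt N\omega_N^*\ge2c_*$.

Here $K_{1/2}\equiv1/2$, so $G(\cdot,1/2)$ has the law of $(W(L_\theta)/2)_\theta$. Taking one $\theta$ at a time gives
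$$2c_*\ge\sigma(\mathcal L)\,\Phi^{-1}(1-\delta/2)\ge\sigma(\mathcal L)\sqrt{\log(2/\delta)}/C.$$
Since $\delta\le1/2$, the number $2c_*$ also bounds the median of every finite maximum of the $|W(L_\theta)|$. By Gaussian concentration, the mean exceeds the median by at most $C\sigma(\mathcal L)$. Hence $\gamma(\mathcal L)\le Cc_*$, and $\Gamma\le Cc_*$. ∎

## 5 Limitations

The input laws must be known. This is natural in simulation studies, but often fails for observational data, where bands such as those of [5, 9, 18] still apply.

The intervals (7) involve no unspecified constant, but the width bound (ii) does. The nets behind Lemma 2 come from an existence theorem. We claim no efficient algorithm for a general family and report no numerical experiments. Parts (ii) and (iii) use different tunings, and (iii) comes without a rate.

Finally, the lower bounds are asymptotic. They concern the largest target mass among the intervals, bounded in probability. They do not address expected length, or bands whose width is meant to vary with $(\theta,\alpha)$. The minimax width at a fixed $N$ is not determined here.

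## References

[1] D. Bartl and S. Mendelson. Uniform mean estimation via generic chaining. arXiv:2502.15116, 2025.

[2] R. L. Berger and D. D. Boos. P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association*, 89(427):1012–1016, 1994.

[3] P. Bourigault and E. Bourigault. Coverage cliffs in off-policy quantile certification. arXiv:2610.22565, 2026.

[4] C. Cannamela, J. Garnier, and B. Iooss. Controlled stratification for quantile estimation. *The Annals of Applied Statistics*, 2(4):1554–1580, 2008.

[5] Y. Chandak, S. Niekum, B. C. da Silva, E. Learned-Miller, E. Brunskill, and P. S. Thomas. Universal off-policy evaluation. arXiv:2104.12820, 2021.

[6] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *The Annals of Applied Probability*, 28(2):1099–1135, 2018.

[7] C. Gauchy, J. Stenger, R. Sueur, and B. Iooss. An information geometry approach to robustness analysis for the uncertainty quantification of computer codes. *Technometrics*, 64(1):80–91, 2022.

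[8] A. Huang, L. Leqi, Z. C. Lipton, and K. Azizzadenesheli. Off-policy risk assessment in contextual bandits. arXiv:2104.08977, 2021.

[9] B. Hultberg, D. Zachariah, and A. H. Ribeiro. Anytime valid confidence bands for distribution functions. arXiv:2610.36149, 2026.

[10] B. Ketema, R. Sueur, N. Bousquet, B. Iooss, F. Gamboa, and F. Costantino. Non-asymptotic confidence intervals for importance sampling estimators of quantiles.

[11] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[12] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, 18(3):1269–1283, 1990.

[13] M. Pournaderi. Weighted conformal prediction under covariate shift: process limits, estimated weights and efficiency. arXiv:2611.20052, 2026.

[14] J. P. Romano and M. Wolf. Finite sample nonparametric inference and large sample efficiency. *The Annals of Statistics*, 28(3):756–778, 2000.

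[15] M. Talagrand. *The Generic Chaining*. Springer, 2005.

[16] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[17] Y. Wan, Y. Li, and X. Wu. Pessimistic offline policy learning under general risk functionals: a distributional approach. arXiv:2605.15620, 2026.

[18] I. Waudby-Smith, L. Wu, A. Ramdas, N. Karampatziakis, and P. Mineiro. Anytime-valid off-policy inference for contextual bandits. arXiv:2210.10768, 2022.

[19] Y. Yao and S. Tikhonov. Post-stratified importance sampling. arXiv:2611.05238, 2026.
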